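# A SHORT PROOF OF THE STOPPING CRITERION FOR BAYESIAN ESTIMATION OF ONE DIMENSIONAL BINARY MARKOV RANDOM FIELDS.

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $U_n^*$ be the least posterior energy of a configuration with $n$ boundaries, for a binary first order Markov random field on a finite line with free ends. Marroquin proved, assuming that the optimal configurations are unique, that $U_{n+2}^*>U_n^*$ implies $U_{n+2k}^*>U_n^*$ for all $k\ge1$. We derive this from the stronger inequality $U_{n+1}^*+U_{n+2}^*\le U_n^*+U_{n+3}^*$, which we prove by cutting two configurations at one cell and exchanging the pieces. The proof has no cases, needs no uniqueness, and allows the boundaries of each direction to be confined to any prescribed set of positions.

## 1. Introduction.

The maximum a posteriori (MAP) estimate of a one dimensional binary Markov random field can be found by computing the best configuration with $n$ boundaries, for $n=0,1,2,\dots$, and comparing the energies. For this to be efficient, one must know when to stop. The main theorem of Marroquin [M1, Theorem 2] supplies the criterion: once the addition of two boundaries raises the optimal energy, so does the addition of any larger even number.

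The original proof first shows, in three cases with subcases, that the optimal boundary sets of each parity are nested. Two further cases show that successive refinements bring diminishing gains. Related structural methods have since been used for maximum-scoring sets of segments [C1] and for the segmentation of binary strings [D1].

The shortest route we know in the literature to results of this type is path swapping, which shows that the cost of a shortest $k$-link path in a Monge graph is convex in $k$ ([A1]; see [W1, section 3] for a direct version, and [A2] for node-weighted graphs). It rests on the old idea of exchanging the tails of two paths where they meet [K1, L1]. That convexity result concerns paths with common endpoints. Here the ends are free, and fixing them does not settle the matter, since a minimum of convex sequences need not be unimodal.

In this paper we use the same exchange, with one change: we compare configurations whose numbers of boundaries differ by *three*. Such configurations always agree at one end, so a single cut proves the whole theorem. It also links the odd and even values of $n$, which [M1] treats separately. We have not found this comparison, or the resulting inequality, in earlier work.

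### 1.1. Formulation of the Problem.

A *configuration* is a sequence $f\in\{0,1\}^N$. A position $j\in\{1,\dots,N-1\}$ is a *boundary* of $f$ if $f_j\ne f_{j+1}$. It is an *ascent* if $(f_j,f_{j+1})=(0,1)$, and a *descent* if $(f_j,f_{j+1})=(1,0)$. Writing $n(f)$ for the number of boundaries, we define the energy

$$U(f)=n(f)+\sum_{i=1}^N\Psi_i(f_i),\tag{1}$$

where the $\Psi_i(0),\Psi_i(1)$ are arbitrary real numbers.

In the estimation problem, the prior is the Ising model at temperature $\alpha$, and $\Psi_i(x)$ is $\alpha/2$ times the negative log-likelihood of the observation $g_i$ given $f_i=x$. The posterior is proportional to $\exp[-2U(f)/\alpha]$, so the MAP estimates are the minimizers of (1). This is equation (4) of [M1].

Fix any two sets $A,B\subseteq\{1,\dots,N-1\}$. Call $f$ *admissible* if its ascents lie in $A$ and its descents lie in $B$, and put

$$U_n^*=\min\{U(f): f\text{ admissible},\ n(f)=n\}.\tag{2}$$

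A configuration attaining this minimum is *optimal for $n$*. If there is none, we set $U_n^*=+\infty$.

Constant configurations are admissible. An admissible configuration remains so when its last boundary is removed by flipping all the cells after it. Hence there is an $r\ge0$ such that $U_n^*$ is finite exactly for $0\le n\le r$.

## 2. Dynamic Programming Formulation.

The dynamic program of [M1] evaluates (2) for increasing $n$, with a particular choice of $A$ and $B$. We recall that choice in section 2.1. The proof of the stopping criterion, in section 2.2, uses only the definitions above.

### 2.1. Search Space for the Boundaries.

Let $G(j)=\sum_{i\le j}(\Psi_i(0)-\Psi_i(1))$, with $G(0)=0$. Summing (1) over the intervals on which $f$ is constant gives

$$U(f)=n(f)+\sum_{j\text{ ascent}}G(j)-\sum_{j\text{ descent}}G(j)+\sum_{i=1}^N\Psi_i(f_N).$$

Condition (13) of [M1] places the boundaries that enter with a plus sign in a set $P_m$ of local minima of $G$, and the others in a set $P_M$ of local maxima. The constrained optimal energies of [M1] are therefore the numbers (2) with $A=P_m$ and $B=P_M$. The reason for this choice is the following fact, which is Theorem 1 of [M1] up to the treatment of ties (see note [1]).

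**Theorem 1.** *If $f$ minimizes $U$ over $\{0,1\}^N$, then $G(j-1)\ge G(j)\le G(j+1)$ at each ascent $j$ of $f$, and $G(j-1)\le G(j)\ge G(j+1)$ at each descent.*

**Proof:** Flipping a cell $i\in\{j,j+1\}$ removes the boundary $j$ and creates at most one other. By minimality, $\Psi_i(f_i)\le\Psi_i(1-f_i)$ for both cells, and these are the stated inequalities. ∎

### 2.2. Stopping Criterion.

Our main result contains Theorem 2 of [M1], without its uniqueness hypothesis.

**Theorem 2.** *For the binary energy (1), with any real $\Psi_i$ and any sets $A,B$, the differences*

$$\Delta_n=U_{n+2}^*-U_n^*,\qquad 0\le n\le r-2,$$

*are nondecreasing in $n$. In particular, if $U_{n+2}^*>U_n^*$ for some $n$, then $U_{n+2k}^*>U_n^*$ for all $k\ge1$.*

Everything follows from one exchange.

**Lemma 1.** *For $0\le n\le r-3$,*

$$U_{n+1}^*+U_{n+2}^*\le U_n^*+U_{n+3}^*.\tag{3}$$

**Proof:** Let $f$ and $h$ be optimal for $n$ and $n+3$. One of them changes value an even number of times and the other an odd number, so they agree at one end of the lattice.

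Walk from that end to the other, keeping track of the number of boundaries of $h$ crossed so far minus the number of boundaries of $f$ crossed so far. This difference starts at $0$, ends at $3$, and changes by at most one at each step. It therefore equals $2$ at some cell $t$. Since $2$ is even, $f_t=h_t$.

Exchange the values of $f$ and $h$ on the cells walked through up to $t$, and call the results $f'$ and $h'$. Because $f_t=h_t$, no boundary is created or destroyed. Those crossed before reaching $t$ pass to the other configuration, with the same position and direction, and the rest stay where they were. Thus $f'$ and $h'$ are admissible, with $n+2$ and $n+1$ boundaries. At every cell they carry the same two values as $f$ and $h$, so

$$U_{n+2}^*+U_{n+1}^*\le U(f')+U(h')=U(f)+U(h)=U_n^*+U_{n+3}^*.\qquad∎$$

**Proof of Theorem 2:** Inequality (3) says that $\Delta_n\le\Delta_{n+1}$. Now suppose that $U_{n+2}^*>U_n^*$, so that $U_n^*$ is finite. The conclusion is trivial for $n+2k>r$, and for $n+2k\le r$ we have

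$$U_{n+2k}^*-U_n^*=\Delta_n+\Delta_{n+2}+\dots+\Delta_{n+2k-2}\ge k\Delta_n>0.\qquad∎$$

The rule in [M1] waits for a minimum in each of the odd and even subsequences. Theorem 2 shows that one test is enough.

**Corollary 1.** *Let $m$ be the least $n\ge0$ with $U_{n+2}^*\ge U_n^*$. Then the least energy of an admissible configuration is $\min(U_m^*,U_{m+1}^*)$.*

**Proof:** For $n<m$ we have $U_n^*>U_{n+2}^*$, so the minimum is not attained at $n$. For $n\ge m$ we have $U_{n+2}^*\ge U_n^*$, by Theorem 2 if $n+2\le r$ and trivially otherwise. ∎

### 2.3. Extensions and Limitations.

**(i) Other binary potentials.** At each position $j$, the exchange either swaps the pairs $(f_j,f_{j+1})$ and $(h_j,h_{j+1})$ or leaves them unchanged. Lemma 1, Theorem 2 and Corollary 1 therefore hold, with the same proofs, for any energy $\sum_jW_j(f_j,f_{j+1})$ with $W_j:\{0,1\}^2\to\mathbb R$. The prior need not be homogeneous, symmetric or ferromagnetic.

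**(ii) Steps of one boundary.** The full sequence $U_n^*$ need not be unimodal. Take $g=(0,1,0)$ and $\Psi_i(x)=3|x-g_i|$, with all configurations admissible. Then $(U_0^*,U_1^*,U_2^*)=(3,4,2)$.

**(iii) Continuous valued fields.** Section 2.6.1 of [M1] considers real $f_i$ with an energy of the form $n(f)+\lambda\sum_i(f_i-g_i)^2$, and gives no guarantee of unimodality. The criterion can in fact fail there.

Take $g=(0,1,0,1,0)$. The least squared error is $6/5$ with no boundary, and $0$ with four. With two boundaries, the three intervals have lengths $1,1,3$ or $1,2,2$ in some order, with least errors $2/3$ and $1$ respectively. For $\lambda=18/5$ we get

$$U_0^*=4.32,\qquad U_2^*=4.4,\qquad U_4^*=4.$$

## 3. Discussion.

We have obtained the stopping criterion for binary fields from a parity observation and a single exchange. The argument does not use the nesting of optimal boundary sets, the extrema of $G$, or a reduction to a graph problem.

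The gap of three is what makes one cut sufficient. The natural way to prove convexity along one parity is to compare configurations with $n$ and $n+4$ boundaries. These may disagree at both ends. The running difference is then odd at every cell where they agree, so no single cut at such a cell produces $n+2$ boundaries. The stronger inequality (3) never meets this situation, and is for that reason easier to prove.

The linear time algorithm in section 3 of [M1] does not depend on the stopping criterion, and we have not treated it here.

## Notes:

[1] The sets $P_m$ and $P_M$ of [M1] omit certain weak local extrema at which two of $G(j-1),G(j),G(j+1)$ coincide, whereas Theorem 1 above retains all weak local extrema. Since Theorem 2 holds for arbitrary $A$ and $B$, it covers either convention. It also covers the choice $A=B=P_m\cup P_M$ and the unconstrained problem.
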